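# Armies of Any Size: Monotone Bandits for Colonel Blotto

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated Colonel Blotto game, a player divides $n$ soldiers among $k$ battlefields against an adaptive opponent. A player who observes the opponent's deployments can learn with regret and running time polylogarithmic in $n$. For a player who observes only its own payoffs, existing guarantees are polynomial in $n$. We remove this exponential gap by combining two properties of the game: payoffs decompose across battlefields, and they are monotone in the number of soldiers. Our algorithm, QUELL, runs in time $\mathrm{poly}(k,T,\log n)$ over $T$ rounds. Its regret is $O(kT^{2/3}\log^{1/3}n)$ when it sees the outcome of each battle, and $\tilde O(k^{5/3}T^{2/3})$ when it sees only its total score and $k\ge3$. For large armies, both rates are optimal up to logarithmic factors. The third battlefield is necessary: with two, total-score regret is $\Omega(\min\{T,n\})$.

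## 1 Introduction

The Colonel Blotto game models competition with a fixed budget, such as dividing campaign spending among districts or guards among sites. The budget is often far larger than the number of contests. Competitors also seldom see each other's allocations. They may learn which contests they won, or only their total winnings.

The game has about $n^k$ strategies, so an efficient learner should need only $\mathrm{poly}(k,\log n)$ rounds and computation. Beaglehole et al. (2023) achieve this with full information. With partial feedback, the best existing regret bounds say nothing until the number of rounds is polynomial in $n$. We ask whether a player can learn from its own payoffs in polylogarithmically many rounds.

Our starting point is LIZARD, the patrol-planning algorithm of Xu et al. (2021). LIZARD keeps a separate reward curve for each target, extends estimates at a few effort levels to an optimistic envelope over the whole curve, and joins the curves by solving a knapsack problem. It assumes stochastic, Lipschitz-continuous rewards, whereas Blotto payoffs are adversarial and discontinuous.

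We show that decomposition and monotonicity are enough to sustain this approach. We present QUELL (QUantile Envelopes for Learning aLlocations), which (i) builds each envelope on the quantiles of an exponential-weights distribution, (ii) reconciles these distributions with the budget, and (iii) recovers individual curves from total scores while deploying every soldier. We prove regret bounds for both kinds of feedback, together with lower bounds that match them up to logarithmic factors. As a consequence, players who see only their own scores reach approximate equilibrium in time polylogarithmic in the size of their armies.

## 2 Background

Vu, Loiseau, and Silva (2019) study Blotto with total-score feedback as a combinatorial bandit. Vu et al. (2020) study battlefield-level feedback and use monotonicity to infer side observations. The table compares the best guarantees we know with ours. Each battlefield pays at most 1, and $\tilde O$ hides logarithms.

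| Feedback | Earlier regret | This paper |
|---|---|---|
| Battlefield outcomes | $\tilde O(k^{3/2}\sqrt{nT})$ (Vu et al. 2020; Kontogiannis et al. 2025) | $O(kT^{2/3}\log^{1/3}n)$ |
| Total score | $\tilde O(k^2\sqrt{nT})$ (Zimmert and Lattimore 2022); $\tilde O(k^2n\sqrt T)$ in time polynomial in $n$ (Maiti et al. 2025) | $\tilde O(k^{5/3}T^{2/3})$ for $k\ge3$ |

Kontogiannis et al. also learn $\varepsilon$-coarse correlated equilibria, in time $\tilde O(n^2k^4/\varepsilon^2)$ from battlefield outcomes and with a higher power of $n$ from total scores. The earlier regret bounds remain preferable for small $n$. They also cover non-monotone payoffs, for which polynomial dependence on $n$ is unavoidable.

Two papers are closest in technique. Okoroafor et al. (2023) estimate the average of adversarially chosen monotone functions with $O(\varepsilon^{-3}\log n)$ queries, placed at quantiles of exponential weights. We borrow that placement. Their queries incur no regret, face no budget, and observe one function directly. Bichler and Ghosh (2026) compute equilibria of a known Blotto game by linking unconstrained marginals to feasible allocations through threshold tests and knapsack problems. Our selection step is similar, and also resembles the infeasible projections of Garber (2017).

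Our main new ingredient is the total-score estimator. It draws on the doubling argument of Hyers (1941) and the dyadic intervals of Fenwick (1994). The variance bonus and the averaging argument in our lower bounds follow Auer et al. (2002). The use of correlated noise follows Cohen, Hazan, and Koren (2017).

## 3 Problem Description

Let $n\ge k\ge2$. The set of *deployments* is $\mathcal X=\{x\in\mathbb Z_{\ge0}^k:\sum_ix_i=n\}$. In round $t$, an adversary who knows the past chooses functions $f_{t,i}:\{0,\dots,n\}\to[0,1]$. Simultaneously, the learner chooses $a_t\in\mathcal X$ and earns $F_t(a_t)=\sum_if_{t,i}(a_{t,i})$. Its regret is
$$\mathrm{Reg}(T)=\max_{x\in\mathcal X}\sum_{t=1}^TF_t(x)-\sum_{t=1}^TF_t(a_t).$$
Under *battlefield feedback* the learner observes each $f_{t,i}(a_{t,i})$. Under *total-score feedback* it observes only $F_t(a_t)$. We omit $t$ when discussing a single round. Running times are in expectation, and count real arithmetic operations, exponentials and uniform random draws at unit cost.

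### 3.1 Game Characteristics

**Decomposability.** The score is a sum over battlefields, which interact only through the budget.

**Monotonicity.** Each $f_{t,i}$ is nondecreasing. This covers the usual rule that the largest force wins, with any number of opponents, any split of tied prizes, and unknown prizes that vary over time.

### 3.2 Game Challenges

A single soldier can decide a battle, so a fixed coarse grid of effort levels may miss every good deployment. In addition, a soldier withdrawn from one battlefield must appear on another, and the two effects can cancel in the score.

**Example 1.** Let $k=2$, let both prizes equal 1, and give ties to the learner. The opponent always plays $(\theta,n-\theta)$ for a hidden $\theta$. That same deployment scores 2, and every other deployment scores 1. Total scores therefore give no hint about where to search.

## 4 QUELL Online Learning Algorithm

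QUELL has two parameters, a learning rate $\eta$ and a power of two $J\ge2$. For each battlefield it maintains a fully supported distribution $p_i$ on $\{0,\dots,n\}$, with upper quantiles
$$Q_i(v)=\max\{y:p_i([y,n])\ge v/J\},\qquad 0\le v\le J.$$
Thus $Q_i(J)=0$, and we set $Q_i(v)=0$ for $v>J$.

> **Algorithm 1: QUELL**
>
> Initialize every $p_i$ to be uniform. For $t=1,\dots,T$:
>
> 1. Run the procedure of Lemma 2. While it returns a correction $(g_i)$, set $p_i\propto p_ie^{-g_i/J}$ for all $i$ and run it again.
> 2. From its final output, form the ladders $z_i$ and sample $(x,D)$ as in Sec. 4.1.
> 3. Use a probing rule (Sec. 4.3) to play a deployment and compute estimates $\hat v_i$.
> 4. Compute $\hat g_i$ by Eq. (2) and set $p_i\propto p_ie^{\eta\hat g_i}$ for all $i$.

### 4.1 Deployment Selection

The distributions $p_i$ may jointly demand too many soldiers. The next lemma either nearly meets their demands or finds a direction in which to reduce them.

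**Lemma 2.** *There is a procedure that returns one of the following.*

*(i) A correction: nondecreasing $[0,1]$-valued functions $g_i$, with at most $J$ jumps each, such that $\sum_ig_i(x_i)\le\sum_i\mathbb E_{p_i}g_i-k/J$ for every $x\in\mathcal X$.*

*(ii) A distribution $\mu$ on $\mathcal X$ and integers $m_i\ge0$, such that $\sum_im_i\le4k$ and $\Pr_{X\sim\mu}[X_i\ge Q_i(j)]\ge(j-m_i)/J$ for all $i$ and $1\le j\le J$.*

*Given the quantiles $Q_i(j)$ and their tail probabilities, it takes time $\mathrm{poly}(k,J)$.*

In case (ii), define the *ladder* $z_i(j)=Q_i(j+1+m_i)$ for $j\ge0$. It is nonincreasing in $j$ and vanishes for $j\ge J$.

Draw $x\sim\mu$. For each $i$, draw $\zeta_i$ uniformly from $\big(\Pr_\mu[X_i>x_i],\,\Pr_\mu[X_i\ge x_i]\big]$ and set $D_i=\lceil J\zeta_i\rceil-1$. Then
$$D_i\text{ is uniform on }\{0,\dots,J-1\}\quad\text{and}\quad z_i(D_i)\le x_i.\tag{1}$$
The first claim holds because $\zeta_i$ is uniform on $(0,1]$. If the second failed, we would have $\zeta_i>\Pr_\mu[X_i\ge z_i(D_i)]\ge(D_i+1)/J\ge\zeta_i$.

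### 4.2 Upper Envelopes with Quantiles

By monotonicity, the value at a rung of the ladder bounds the value of every smaller force. We use this to extend estimates from the rungs to all $n+1$ levels.

Let $U$ be uniform on $[0,J)$, so that $Q_i(U)\sim p_i$. Let $K_i(\cdot\mid y)$ be the law of $\max\{0,\lfloor U\rfloor-1-m_i\}$ given $Q_i(U)=y$. For $1\le j<J$, the probing rule supplies an estimate $\hat v_i(j)$ at rung $j$ and a second-moment bound $V_i(j)$. Set $\hat v_i(0)=2$ and $V_i(0)=0$. The envelope is
$$\hat g_i(y)=\sum_jK_i(j\mid y)\,\big(\hat v_i(j)+\eta V_i(j)\big).\tag{2}$$

### 4.3 Incorporating Feedback

A *probing rule with parameters* $(B,V,\rho)$, where $B\ge2$, plays a deployment $a$ and satisfies the following. Expectations are conditional on the past and on the current functions $f_i$.

- **(P1)** $\mathbb E\hat v_i(j)=\tilde f_i(z_i(j))$ for $1\le j<J$, where $\tilde f_i(y)=f_i(y)-\alpha_i+\gamma y\in[0,2]$. The offsets $\alpha_i$ and the common slope $\gamma\ge0$ depend only on $f_1,\dots,f_k$.
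- **(P2)** $|\hat v_i(j)|\le B$ and $\mathbb E\hat v_i(j)^2\le V_i(j)\le B^2$ for $1\le j<J$. The $V_i(j)$ are determined by the ladders, and $\sum_{i,j}V_i(j)\le kJV$.
- **(P3)** $\mathbb E\big[\sum_if_i(z_i(D_i))-F(a)\big]\le\rho$.

The common slope is allowed because it changes all scores on $\mathcal X$ by the same amount. Total scores cannot identify it.

**Battlefield feedback.** Choose a battlefield $c$ uniformly. Play $z_i(D_i)$ on each $i\ne c$, send the remaining soldiers to $c$, and set
$$\hat v_i(j)=\tfrac{kJ}{k-1}\,\mathbf 1\{i\ne c,\ D_i=j\}\,f_i(a_i).\tag{3}$$

**Total-score feedback.** Choose two *helper* battlefields $c$ and $d$. Every other battlefield uses a fair coin to choose between two rungs. This releases a random number $s$ of soldiers, whom we send to $c$. To isolate the effect of each coin, we must subtract $f_c(x_c+s)-f_c(x_c)$ from the score. Up to a term linear in $s$, this increment is a geometrically weighted sum of second differences of $f_c$ at spacings $s,2s,4s,\dots$. With three battlefields, each second difference is a signed sum of scores of legal deployments. We play one of these deployments at random. Appendix D specifies the rule.

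## 5 Regret Analysis

We first bound the regret of Algorithm 1 for any probing rule. We then treat the two kinds of feedback and give lower bounds. Complete proofs appear in the appendix. For $\delta\in(0,1)$, write $\Lambda=\ln(3k(n+1)/\delta)$.

**Lemma 3.** *Let $\eta\le1/(2B)$. For every $\delta$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le\frac{3k\Lambda}{\eta}+\eta kT(8+4V)+\frac{12kT}{J}+\rho T+k\sqrt{T\Lambda}.$$
*Apart from the probing rule, Algorithm 1 takes time $\mathrm{poly}(k,J,T,\log n)$.*

### 5.1 Battlefield Feedback

**Theorem 4.** *With battlefield feedback, QUELL runs in time $\mathrm{poly}(k,T,\log n)$ and, with probability at least $1-\delta$, satisfies*
$$\mathrm{Reg}(T)=O\big(kT^{2/3}\Lambda^{1/3}\big).$$
*When tuned for $\delta=1/2$, its expected regret is $O(kT^{2/3}\log^{1/3}n)$.*

*Proof sketch.* Quantiles are spaced by probability $1/J$, and a monotone curve rises by at most 1 in total. The envelope therefore exceeds the curve by $O(1/J)$ on average, wherever the jumps lie. Estimating $J$ rungs costs $\sqrt{JT\Lambda}$ per battlefield, and we balance the two terms. ∎

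### 5.2 Total-Score Feedback

**Theorem 5.** *Let $k\ge3$ and $T\ge2$. With total-score feedback, QUELL runs in time $\mathrm{poly}(k,T,\log n)$ and, with probability at least $1-\delta$, satisfies*
$$\mathrm{Reg}(T)=O\big(k^{5/3}T^{2/3}\Lambda^{2/3}\log T\big).$$

*Proof sketch.* The value at each rung is a sum of at most $\log_2J$ dyadic increments, which gives $V=\tilde O(k^2J)$. Measuring a second difference at spacing $2^\ell s$ requires borrowing soldiers, at an expected cost of $\tilde O(2^\ell k/J)$. That measurement is made with probability at most $2^{-\ell}$, so $\rho=\tilde O(k/J)$. Lemma 3 completes the argument. ∎

### 5.3 Tightness of the Bounds

Call an instance *classical* if $f_{t,i}(y)=\mathbf 1\{y\ge o_{t,i}\}$, where the opponent's allocations $o_t$ are i.i.d. and use at most $8n$ soldiers.

**Theorem 6.** *There is an absolute constant $C$ such that, in each case below, every learner has the stated expected regret on some classical instance.*

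*(a) Battlefield feedback, $k\ge3$, $n\ge CkT^{1/3}$: $\ \Omega(kT^{2/3})$.*

*(b) Total-score feedback, $k\ge3$, $T\ge k^2$, $n\ge C(kT)^{1/3}$: $\ \Omega(k^{5/3}T^{2/3})$.*

*(c) Either feedback, $k\ge2$, $T\ge\ln n$, $n\ge CT^2$: $\ \Omega(T^{2/3}\log^{1/3}n)$.*

*(d) Total-score feedback, $k=2$: at least $\frac12\min\{T,n\}$.*

*Proof sketch.* For (a), we hide a slightly favorable level on a third of the battlefields. For (b), correlated outcomes on another third add noise of order $k$ to the score. For (c), the favorable level must be located to the exact soldier. Part (d) is Example 1. ∎

Thus Theorems 4 and 5 are optimal up to logarithmic factors for large armies. For fixed $k$, Theorem 4 is optimal up to a constant throughout the range in (c).

Now suppose $P$ players, each with monotone payoffs and between $k$ and $n$ soldiers, all run QUELL. Divide payoffs by $k$. The empirical distribution of play is an $\varepsilon$-coarse correlated equilibrium exactly when every player's regret, before this division, is at most $\varepsilon kT$. A union bound gives the following, with $\delta/P$ in place of $\delta$ in $\Lambda$.

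**Corollary 7.** *With probability at least $1-\delta$, play reaches an $\varepsilon$-coarse correlated equilibrium in $O(\Lambda/\varepsilon^3)$ rounds of battlefield feedback. For $k\ge3$, it does so in $O\big(k^2\Lambda^2\varepsilon^{-3}\log^3(k\Lambda/\varepsilon)\big)$ rounds of total-score feedback. Each player uses time $\mathrm{poly}(k,\Lambda,1/\varepsilon)$.*

## 6 Conclusion

Colonel Blotto can be learned from one's own payoffs with only polylogarithmic dependence on the number of soldiers. The one exception is total-score feedback on two battlefields. Decomposition and monotonicity suffice for this, with no smoothness assumption.

Some gaps remain. When $k$ and $n$ grow together, the battlefield bounds differ by a factor of $\min\{k,\log^{1/3}n\}$, and the total-score bounds also differ by logarithmic factors. We do not determine the optimal regret for small armies. The results are theoretical: we ran no experiments and did not optimize the constants or the degree of the running time.

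## Appendix A: Proof of Lemma 2

We use the standard guarantee for Hedge: with $J$ experts, $S$ steps and losses in $[-1,1]$, its regret is at most $\sqrt{2S\ln J}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2, rescaled). Take $S=\lceil2J^2\ln J\rceil$, so that the average regret is at most $1/J$. Run one copy for each battlefield.

At each step, let $\lambda_i$ be the distribution of copy $i$ on $\{1,\dots,J\}$, and put
$$g_i(y)=\sum_j\lambda_i(j)\,\mathbf 1\{y\ge Q_i(j)\}.$$
By the definition of $Q_i$, we have $\mathbb E_{p_i}g_i\ge\sum_j\lambda_i(j)\,j/J$.

Find $x\in\mathcal X$ that maximizes $\sum_ig_i(x_i)$ to within $k/J$. To do so, round each $g_i$ down to multiples of $1/J$. Dynamic programming over battlefields computes the fewest soldiers attaining each of the $kJ+1$ rounded totals. Take the best affordable total and place any unused soldiers arbitrarily.

If $\sum_ig_i(x_i)<\sum_i\mathbb E_{p_i}g_i-2k/J$, return $(g_i)$, which satisfies (i). Otherwise, charge expert $j$ of copy $i$ the loss $\mathbf 1\{x_i\ge Q_i(j)\}-j/J$. The combined expected loss of the $k$ copies in this step is at least $-2k/J$.

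If all $S$ steps finish, let $\mu$ be uniform on the $S$ deployments found. The guarantee for Hedge gives
$$\sum_i\min_j\Big(\Pr_\mu[X_i\ge Q_i(j)]-\frac jJ\Big)\ge-\frac{3k}J.$$
Set $m_i=\lceil\max_j(j-J\Pr_\mu[X_i\ge Q_i(j)])\rceil$. Taking $j=J$ shows that $m_i\ge0$, and the display gives $\sum_im_i\le4k$. ∎

## Appendix B: Proof of Lemma 3

**Potential.** For $x^*\in\mathcal X$, let $\Phi=\sum_i\ln(1/p_i(x_i^*))\ge0$. Initially $\Phi=k\ln(n+1)\le k\Lambda$. By Hoeffding's lemma, a correction changes $\Phi$ by
$$\sum_i\Big(\frac{g_i(x_i^*)}J+\ln\mathbb E_{p_i}e^{-g_i/J}\Big)\le-\frac k{J^2}+\frac k{8J^2}<0.\tag{4}$$
Let $Z_{t,i}=\sum_yp_i(y)e^{\eta\hat g_{t,i}(y)}$ be the normalizer in step 4. That step changes $\Phi$ by $\sum_i(\ln Z_{t,i}-\eta\hat g_{t,i}(x_i^*))$. Hence, for every $x^*$,
$$\eta\sum_{t,i}\hat g_{t,i}(x_i^*)\le k\Lambda+\sum_{t,i}\ln Z_{t,i}.\tag{5}$$

**One round.** Let $v_i(j)=\mathbb E\hat v_i(j)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, (P2) gives
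$$\mathbb Ee^{\pm\eta\hat v_i(j)}\le e^{\pm\eta v_i(j)+\eta^2V_i(j)}.$$
This also holds for $j=0$, where the estimate is constant.

If $K_i(j\mid y)>0$, then either $j=0$ or $z_i(j)\ge y$. In both cases $v_i(j)\ge\tilde f_i(y)$. Jensen's inequality therefore yields
$$\mathbb Ee^{\eta(\tilde f_i(y)-\hat g_i(y))}\le1.\tag{6}$$

Let $\bar K_i(j)=\sum_yp_i(y)K_i(j\mid y)$. Then $\bar K_i(0)\le(m_i+2)/J$, and $\bar K_i(j)\le1/J$ for $j\ge1$. Using Jensen's inequality again, with $\eta v_i(j)\le\frac12$ and $2\eta^2V_i(j)\le\frac12$,
$$\mathbb EZ_i\le\sum_j\bar K_i(j)e^{\eta v_i(j)+2\eta^2V_i(j)}\le1+\sum_j\bar K_i(j)\big(\eta v_i(j)+8\eta^2+4\eta^2V_i(j)\big).$$
Since $\sum_i2(m_i+2)\le12k$, Eq. (1) gives
$$\frac1\eta\sum_i\ln\mathbb EZ_i\le\mathbb E\sum_i\tilde f_i(z_i(D_i))+\frac{12k}J+\eta k(8+4V).\tag{7}$$

Put $C_t=\gamma n-\sum_i\alpha_i$. Then $\sum_i\tilde f_i(x_i^*)=F(x^*)+C_t$. Because $\gamma\ge0$ and $\sum_iz_i(D_i)\le n$, (P3) gives
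$$\mathbb E\sum_i\tilde f_i(z_i(D_i))\le\mathbb EF(a)+\rho+C_t.\tag{8}$$

**Concentration.** Write $\mathbb E_t$ for the conditional expectation in round $t$. Each of the following inequalities fails with probability at most $e^{-\Lambda}$:

- for each $(i,y)$: $\ \eta\sum_t(\tilde f_{t,i}(y)-\hat g_{t,i}(y))\le\Lambda$;
- for each $i$: $\ \sum_t\ln(Z_{t,i}/\mathbb E_tZ_{t,i})\le\Lambda$;
- $\sum_t(\mathbb E_tF_t(a_t)-F_t(a_t))\le k\sqrt{T\Lambda}$.

The first two follow from Markov's inequality for nonnegative supermartingales, using (6) for the first. The third is Azuma's inequality. There are at most $3k(n+1)$ inequalities, so all hold with probability at least $1-\delta$. Combine them with (5), (7) and (8). The terms $C_t$ cancel, and the regret bound follows.

**Running time.** Since $|\eta\hat g_i|\le1$, step 4 raises $\Phi$ by at most $2k$. By (4), there are $O(J^2(T+\log n))$ corrections in total. The function $\hat g_i$ is constant strictly between consecutive quantiles, so every update multiplies $p_i$ by a step function with $O(J)$ pieces. Each $p_i$ thus has $\mathrm{poly}(J,T,\log n)$ pieces, from which its quantiles and $K_i$ are computed directly. ∎

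## Appendix C: Proof of Theorem 4

By (1), the estimator (3) satisfies (P1) with $\tilde f_i=f_i$. It satisfies (P2) with $B=V=V_i(j)=2J$. Every battlefield receives at least $z_i(D_i)$ soldiers, so $\rho=0$.

The bound is trivial if $T<\Lambda$. Otherwise, take $J$ to be the least power of two that is at least $2(T/\Lambda)^{1/3}$, and let $\eta=1/(4J^2)$. Lemma 3 gives
$$\mathrm{Reg}(T)=O\big(k\Lambda J^2+kT/J+k\sqrt{T\Lambda}\big)=O(kT^{2/3}\Lambda^{1/3}).$$
With $J$ and $\eta$ fixed, Lemma 3 holds for every $\delta$. Integrating its tail gives the bound in expectation. ∎

## Appendix D: Proof of Theorem 5

Let $H=\log_2J$. We construct the probing rule and then verify (P1)–(P3).

### Choosing intervals

For $1\le j<J$, let $b(j)$ be the largest power of two dividing $j$, and let $j^+=j+b(j)$. The chain $j,j^+,j^{++},\dots$ reaches $J$ in at most $H$ steps.

Independently for each battlefield $i$, draw $b\in\{1,2,4,\dots,J/2\}$ with probability $1/(2b)$. With the remaining probability, draw nothing. If $\lfloor D_i/b\rfloor$ is even, propose $j=b(\lfloor D_i/b\rfloor+1)$. By (1), each $j\in\{1,\dots,J-1\}$ is proposed with probability exactly $1/(2J)$. Accept the proposal with probability
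$$\pi_i(j)=\frac1{1+kz_i(j)/n}.$$
If $j$ is accepted, set $u_i=z_i(j)$ and $w_i=z_i(j)-z_i(j^+)$. In all other cases set $u_i=z_i(D_i)$ and $w_i=0$. We always have $w_i\le u_i\le x_i$.

Next, independently draw a uniform ordered pair of distinct helpers $(c,d)$ and uniform signs $\xi_i\in\{\pm1\}$. For non-helpers let $r_i=w_i\mathbf 1\{\xi_i=-1\}$, and let $s$ be the sum of these $r_i$. Define $a^0\in\mathcal X$ by
$$a^0_i=u_i-r_i\ \ (i\ne c,d),\qquad a^0_c=x_c+s,\qquad a^0_d=x_d+\sum_{i\ne c,d}(x_i-u_i).$$

### Cancelling the released soldiers

Let $\sigma_i=(f_i(n)-f_i(0))/n$ and $h(y)=f_c(y)-f_c(0)-\sigma_cy$. Since $h(0)=h(n)=0$, we can extend $h$ to a bounded function on $\mathbb Z$ with period $n$. Define
$$\Delta(\omega)=h(x_c+2\omega)-2h(x_c+\omega)+h(x_c).$$
With $G(\omega)=h(x_c+\omega)-h(x_c)$, we have $\Delta(\omega)=G(2\omega)-2G(\omega)$. Telescoping gives
$$\sum_{\ell\ge0}2^{-\ell-1}\Delta(2^\ell s)=-G(s)=-f_c(x_c+s)+f_c(x_c)+\sigma_cs.\tag{9}$$

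For $\omega=2^\ell s$, we now write $\Delta(\omega)$ as a sum of at most eight terms $\pm F(a)$, whose signs and deployments do not depend on $f$. Let $N=n-x_c-x_d$. Write $F(y,y',R)$ for the score with $y$ soldiers on $c$, $y'$ on $d$, and placement $R$ on the non-helpers.

*Case 1: $2\omega\le N$.* Obtain $R_1$ and $R_2$ from the non-helper part of $x$ by removing $\omega$ and $2\omega$ soldiers, respectively. If $2^{\ell+1}r_i\le x_i$ for all non-helpers, remove *proportionally*, taking $2^\ell r_i$ and $2^{\ell+1}r_i$ from battlefield $i$. Otherwise remove *greedily*, emptying the largest battlefields first. In either event,
$$\begin{aligned}\Delta(\omega)={}&F(x_c+2\omega,x_d,R_2)-F(x_c+\omega,x_d+\omega,R_2)\\&-F(x_c+\omega,x_d,R_1)+F(x_c,x_d+\omega,R_1).\end{aligned}$$

*Case 2: $2\omega>N$.* Let $\phi(v)=f_d(v)-f_d(0)-\sigma_cv$. For $0\le y\le y'\le n$, let $R$ put $n-y'$ soldiers on one non-helper, which exists because $k\ge3$. Define
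$$\Gamma(y,y')=F(y',0,R)-F(y,y'-y,R)=h(y')-h(y)-\phi(y'-y).$$
Let $v=\omega\bmod n$, and reduce $x_c$, $x_c+\omega$ and $x_c+2\omega$ modulo $n$. Each of the two steps between these residues goes up by $v$ or down by $n-v$. The corresponding change in $h$ has the form $\Gamma+\phi(v)$ or $-\Gamma-\phi(n-v)$. Hence $\Delta(\omega)$ is a signed sum of two values of $\Gamma$, possibly together with $\pm(\phi(v)+\phi(n-v))$. Finally,
$$\phi(v)+\phi(n-v)=-\Gamma(0,v)-\Gamma(v,n).$$

### Playing and estimating

Use these representations to expand
$$F(a^0)+\sum_{\ell\ge0}2^{-\ell-1}\Delta(2^\ell s)-\frac sn\big(F(n\mathbf e_c)-F(n\mathbf e_1)\big)=\sum_m\beta_mF(a^{(m)}),$$
where $n\mathbf e_i$ puts all soldiers on battlefield $i$. We have $\sum_m|\beta_m|\le1+8+2=11$.

With probability $|\beta_m|/11$, play $a^{(m)}$ and set $Y=11\,\mathrm{sgn}(\beta_m)F(a^{(m)})-s/n$. With the remaining probability, play $x$ and set $Y=-s/n$. Then $|Y|\le12k$. Sampling takes polynomial expected time, since $\ell$ is geometric and only one scale needs to be constructed.

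Let $\gamma=1/n-\sigma_1\in[0,1/n]$ and $\tilde f_i(y)=f_i(y)-f_i(0)+\gamma y$. Note that $F(n\mathbf e_c)-F(n\mathbf e_1)=n(\sigma_c-\sigma_1)$. By (9), the mean of $Y$ over this final draw is
$$f_c(x_c)+f_d(a_d^0)+\sum_{i\ne c,d}\big(f_i(u_i-r_i)-\gamma r_i\big).$$
Only the $i$th summand depends on $\xi_i$. Averaging also over the signs, for a non-helper $i$ the mean of $2\xi_iY$ is $\tilde f_i(u_i)-\tilde f_i(u_i-w_i)$.

Let $E_{ij}$ be the event that $i$ is a non-helper and accepted $j$. Its probability is
$$q_{ij}=\frac{k-2}k\cdot\frac{\pi_i(j)}{2J}\ge\frac{\pi_i(j)}{6J}.$$
Define
$$\hat v_i(j)=\sum_{j'\in\{j,j^+,\dots\},\ j'<J}\frac{2\xi_iY\,\mathbf 1_{E_{ij'}}}{q_{ij'}}.$$
Its mean telescopes to $\tilde f_i(z_i(j))-\tilde f_i(0)=\tilde f_i(z_i(j))$, which proves (P1).

At most one summand is nonzero, and $\pi_i(j')\ge\pi_i(j)$ along the chain. Therefore
$$|\hat v_i(j)|\le144kJ(1+k),\qquad\mathbb E\hat v_i(j)^2\le V_i(j):=3456k^2JH\Big(1+\frac{kz_i(j)}n\Big).$$
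By (1), $\frac1J\sum_{i,j}z_i(j)\le n$. Thus (P2) holds with $B=200k^2J$ and $V=6912k^2JH$.

### Probing regret

We show that (P3) holds with $\rho=O(kH^2\Lambda/J)$. We need three estimates.

First, given $b$ we have $u_i\ge z_i(D_i+b)$. By telescoping, the mean of $f_i(z_i(D_i))-f_i(z_i(D_i+b))$ is at most $b/J$. Summing over $b$ with weights $1/(2b)$,
$$\mathbb E\sum_i\big(f_i(z_i(D_i))-f_i(u_i)\big)\le\frac{kH}{2J}.\tag{10}$$

Second, for fixed $i$ and $b$, the intervals $(z_i(j^+),z_i(j)]$ with $b(j)=b$ are disjoint. Hence $W=\sum_iw_i$, which is at least $s$, satisfies
$$\mathbb EW\le\frac{kH}{2J}\int_0^n\frac{dy}{1+ky/n}=\frac{nH\ln(1+k)}{2J}.\tag{11}$$

Third, extend each $f_i$ by the value $-1$ on negative integers. For an integer $A\ge1$, let $L(A)=\sum_i(f_i(u_i)-f_i(u_i-Aw_i))$. We claim that
$$\mathbb EL(A)\le\frac{2AkH\ln(n+1)}J.\tag{12}$$
The function $f_i+1$ is a nonnegative combination of thresholds $\mathbf 1\{y\ge\tau\}$, $0\le\tau\le n$, with total weight at most 2. Fix $\tau$ and $b$, and count the disjoint intervals $(u-w,u]$ above that satisfy $u-Aw<\tau\le u$. At most one contains $\tau$. Each of the others lies in $[\tau,n]$ and satisfies
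$$\int_{u-w}^u\frac{dy}{y-\tau+1}\ge\frac w{u-\tau+1}\ge\frac1A.$$
The count is therefore at most $1+A\ln(n+1)\le2A\ln(n+1)$. There are $H$ values of $b$, and each interval is accepted with probability at most $1/(2J)$. This proves (12).

Define the *shortfall* of a deployment $a$ to be $\sum_if_i(u_i)-F(a)$, which is always at most $k$. The shortfall of $x$ is at most 0, and that of $a^0$ is at most $L(1)$. The terms $n\mathbf e_c$ and $n\mathbf e_1$ are played with total probability at most $W/n$, so they contribute at most $kW/n$.

It remains to treat the terms at scale $\ell$, which are played with total probability at most $2^{-\ell}$. Put $A=2^{\ell+1}$, so that $2\omega\le AW$.

Proportional removal gives shortfall at most $L(A)$. It is used unless the event $\mathcal B=\{u_i<Aw_i\text{ for some }i\}$ occurs. By our extension of $f_i$, we have $\mathbf 1_{\mathcal B}\le L(A)$.

Greedy removal touches at most $1+2\omega k/N$ battlefields, because the $m$ largest non-helpers hold at least $mN/k$ soldiers. If $N\ge n/2$, its shortfall is thus at most $1+2kAW/n$. In Case 2 with $N\ge n/2$, the shortfall is at most $k\le2kAW/n$. Altogether, every term at scale $\ell$ has shortfall at most
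$$L(A)+\mathbf 1_{\mathcal B}\big(1+k\mathbf 1\{N<n/2\}\big)+\frac{2kAW}n.$$

The helpers are independent of $(x,u,w)$, so Markov's inequality gives $\Pr[N<n/2\mid x,u,w]\le4/k$. By (11) and (12), the display has mean at most
$$6\,\mathbb EL(A)+2kA\,\mathbb EW/n=O(2^\ell kH\Lambda/J).$$
The scales $\ell<H$ therefore contribute $O(kH^2\Lambda/J)$, and the remaining scales contribute at most $2k/J$. Adding (10) and the other terms proves (P3).

### Choosing parameters

The theorem is trivial if $T<k^2\Lambda^2$. Otherwise let $M=(T\Lambda/k^2)^{1/3}$, so that $\Lambda\le M\le\sqrt T$. Let $J$ be the least power of two that is at least $M\log_2T$, and take
$$\eta=\frac{\Lambda}{400k^2JM}\le\frac1{2B}.$$
Then $H=O(\log T)$, and every term in Lemma 3 is $O(k^3M^2\log T)=O(k^{5/3}T^{2/3}\Lambda^{2/3}\log T)$. ∎

## Appendix E: Proof of Theorem 6

We use the fact that two Bernoulli distributions with means in $[\frac14,\frac34]$ that differ by $1/J$ have KL divergence at most $6/J^2$. In this appendix, $J$ denotes a multiple of 4.

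### Parts (a) and (b)

Let $k_0=\lfloor k/3\rfloor\ge k/5$. Suppose $J\ge16$ and $n\ge k_0J$. Put $w=\lceil n/(k_0J)\rceil$ and $M=\lfloor n/w\rfloor$, so that $k_0J/2\le M\le k_0J$. Form three groups of $k_0$ battlefields, and let the opponent leave any others empty.

- On each *plain* battlefield, $o_i$ is uniform on $\{w,2w,\dots,Jw\}$.
- Each *signal* battlefield is like a plain one, except that the value $(j_i+1)w$ is replaced by $j_iw$. The hidden indices $j_i$ are drawn once, uniformly from the integers in $(J/4,J/2]$.
- For the *noise* battlefields, draw one $Z\sim\mathrm{Beta}(3,3)$ per round. Given $Z$, each has $o_i=0$ with probability $Z$ and $o_i=2Jw$ otherwise.

All draws are otherwise independent. The opponent uses at most $4k_0Jw\le8n$ soldiers.

Placing $y$ soldiers on a battlefield raises its mean payoff, relative to placing none, by at most $\lfloor y/w\rfloor/J$. The only exception is a *hit*, meaning a signal battlefield with $\lfloor y/w\rfloor=j_i$, which earns $1/J$ more. So the total gain is at most $(M+\#\text{hits})/J$. A fixed deployment attains $(M+k_0)/J$ by hitting every signal battlefield and spreading the remaining $M-\sum_ij_i$ units of size $w$ over the plain ones. Each miss therefore costs at least $1/J$.

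Fix a signal battlefield $i$ and all other hidden indices. Let $\mathbb P_j$ be the law of play when $j_i=j$, and let $\mathbb P_0$ be the law when $i$ is plain. The two feedback distributions differ only in rounds with $\lfloor a_{t,i}/w\rfloor=j$. Let $N_j$ count these rounds, and suppose each contributes KL divergence at most $\kappa$. The chain rule and Pinsker's inequality give
$$\mathbb E_jN_j\le\mathbb E_0N_j+T\sqrt{\kappa\,\mathbb E_0N_j/2}.$$
Averaged over the $J/4$ choices of $j$, this is at most $4T/J+T\sqrt{2\kappa T/J}$. If $J\ge32\kappa T$, the average is at most $T/2$, and the expected regret is at least $k_0T/(2J)$.

With battlefield feedback, $\kappa=6/J^2$. Taking $J=\Theta(T^{1/3})$ proves (a).

With total-score feedback, the learner can put $2Jw$ or more soldiers on at most $k_0/2$ noise battlefields. Among the other $K\ge k/10$, the number won has the beta-binomial law
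$$\nu(s)=\binom{s+2}2\binom{K-s+2}2\Big/\binom{K+5}5,\qquad0\le s\le K.$$
For $0\le s\le K+1$ and $s'=K+1-s$, direct calculation gives
$$\binom{K+5}5\frac{(\nu(s)-\nu(s-1))^2}{\nu(s)+\nu(s-1)}=\frac{(s+1)(s'+1)(s'-s)^2}{2(ss'+s+s')}\le(K+1)^2.$$
Hence
$$\sum_s\frac{(\nu(s)-\nu(s-1))^2}{\nu(s)+\nu(s-1)}\le\frac{120}{K^2}.$$
Adding the outcome of battlefield $i$ to this count gives the law $(1-q)\nu(s)+q\nu(s-1)$, where $q\in[\frac14,\frac34]$ is either $j/J$ or $(j+1)/J$. Bounding KL divergence by $\chi^2$ divergence, the two laws have divergence at most $480/(JK)^2$. The rest of the score is independent and has the same law in both instances. So we may take $\kappa=48000/(Jk)^2$, and $J=\Theta((T/k^2)^{1/3})$ proves (b).

### Part (c)

It suffices to treat battlefield feedback. Let $J$ be the least multiple of 4 with $J^3\ge768\,T/\ln n$, and let $m=\lfloor n/J\rfloor$. For large enough $C$, we have $m/T\ge n^{1/4}$ and $n\ge2^{16}$.

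For $1\le j\le J$, draw $\theta_j$ once, independently and uniformly from $I_j=\{(j-1)m+1,\dots,jm\}$. In the *null* instance, $o_1$ is uniform on $\{\theta_j\}_j$ and, independently, $o_2$ is uniform on $\{n-\theta_j+1\}_j$. The other battlefields are empty. In *instance $j$*, the value $n-\theta_j+1$ is replaced by $n-\theta_j$.

In instance $j$, the mean payoff on the first two battlefields is
$$\frac1J\Big(\#\{l:\theta_l\le a_1\}+\#\{l:\theta_l>n-a_2\}+\mathbf 1\{a_2=n-\theta_j\}\Big).$$
Since $a_1\le n-a_2$, this is at most $1+\mathbf 1\{a_2=n-\theta_j\}/J$. The deployment $(\theta_j,n-\theta_j,0,\dots,0)$ attains $1+1/J$.

Let $A_j$ be the event that the learner ever plays $a_2=n-\theta_j$. Until this happens, instance $j$ and the null instance give identically distributed feedback. Hence the expected regret in instance $j$ is at least $T(1-\mathbb P(A_j))/J$, where $\mathbb P$ is the joint null law of $\theta$ and the play.

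Let $\mathbb P^j$ be the same joint law, except that the opponent uses the left endpoint of $I_j$ in place of $\theta_j$. Under $\mathbb P^j$, play is independent of $\theta_j$, so $\mathbb P^j(A_j)\le T/m\le n^{-1/4}$.

Let $N_j$ count the rounds with $a_1\in I_j$ or $n-a_2\in I_j$, so that $\sum_jN_j\le2T$. For $J/4<j\le3J/4$, the chain rule gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb P^j)\le12\,\mathbb EN_j/J^2$. Data processing gives
$$\mathbb P(A_j)\ln\frac1{\mathbb P^j(A_j)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P^j)+\ln2.$$
The average of $\mathbb P(A_j)$ over these $J/2$ indices is therefore at most
$$\frac{48T/J^3+\ln2}{\frac14\ln n}\le\frac12.$$
Some choice of $j$ and $\theta$ thus forces expected regret at least $T/(2J)=\Omega(T^{2/3}\log^{1/3}n)$.

### Part (d)

In Example 1, draw $\theta$ uniformly from $\{0,\dots,n\}$. The score equals 1 until the learner first plays $a_1=\theta$. The probability that this has happened by round $t$ is at most $t/(n+1)$. The expected regret is therefore at least
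$$\sum_{t=1}^{\min\{T,n\}}\Big(1-\frac t{n+1}\Big)\ge\frac12\min\{T,n\}.\qquad∎$$
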